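\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\TT{\mathbb{T}}
\def\FF{\mathbb{F}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\tn}[1]{|||#1|||}

\title{Bi-Lipschitz Properties for Deep Convolutional Networks:\\
A Square-Root Law for Elastic Deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how faithfully a feature extractor can represent images up to deformation. Stability theorems for convolutional networks say that the features are close when one image is nearly a small deformation of the other. Classification also needs the converse. We ask for both, in the form of upper and lower Lipschitz bounds with respect to the elastic distance of image registration. For bounded images of bandwidth $R$ in dimension at least two, we prove that the best possible ratio of the two bounds is $R^{1/2+o(1)}$. This holds for features in a Hilbert space and in every $L^p$ with $1\le p<\infty$. The pixels themselves give the ratio $O(R)$. A network of depth $O(\log\log R)$ with $2$-norm aggregation attains the square root down to any polynomially small precision, and no feature extractor of any kind has a smaller exponent.
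\end{abstract}

\section{Introduction}

The mathematical theory of convolutional networks regards a network as a feature extractor, which should ignore noise and small deformations and retain everything else. The first half of this requirement is well understood. In \cite{Mallat}, Mallat proves that the scattering network is nonexpansive and stable to deformation. In \cite{WB}, Wiatowski and B\"olcskei derive stability from the Lipschitz property alone, for signals of bandwidth $R$ and with a constant proportional to $R$. In \cite{BSZ}, Balan, Singh and Zou extend this to arbitrary Bessel bounds and to networks that aggregate filters by $p$-norms and products. Later work treats general feed-forward networks \cite{ZBS}, kernel networks \cite{BM}, rough deformations \cite{NT} and wave-packet filters \cite{GT}. These stability estimates bound the distance between features from above.

Much less is known about the second half. The authors of \cite{BSZ} recall a conjecture that the lower frame bound of the filters governs the ability to tell classes apart. They object that a lower frame bound expresses injectivity, whereas a classifier ought to discard some information. This raises two questions: what should replace the lower frame bound, and how much of it can a stable network have? The natural replacement is a lower Lipschitz bound \emph{modulo deformations}. We formulate it with the elastic distance, which is the least sum of a deformation cost and a residual error, as in optical flow and deformable templates \cite{HS,AGP}. The ratio of the upper to the lower Lipschitz bound for this distance then plays the role of the condition number of a frame.

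Related questions have been studied for other distances. In \cite{CIM,BDMQV}, the authors consider bi-Lipschitz embeddings of signals modulo a group of isometries. The closest analogue of the elastic distance is the edit distance on strings of length $n$. Ostrovsky and Rabani \cite{OR} embed it into $\ell^1$ with distortion $\exp(O(\sqrt{\log n\log\log n}))$, and this was recently shown to be sharp \cite{OpenAI}. One might therefore expect a condition number $R^{o(1)}$ for images. We know of no earlier estimate for the elastic distance other than the bound $O(R)$, which the argument of \cite{WB,BSZ} gives for a tight frame.

We show that the optimal condition number is $R^{1/2+o(1)}$ in every dimension $d\ge2$. Thus a deep network gains almost a factor $\sqrt R$ over the frame estimate, and the remaining factor cannot be removed by any choice of filters, nonlinearities, depth or training. A polynomial loss persists if stability is required only in the sense of \cite{Mallat}, with a $C^2$ norm on the deformation.

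Several ideas are borrowed. The network uses the $2$-norm aggregation of \cite{BSZ}, the kernel nonlinearities of \cite{BM}, and the recursive comparison of shifted patches of \cite{OR}. Gaussian smoothing is used to embed quotient spaces in \cite{HR}. The obstruction starts from the quotients of the Hamming cube by linear codes in \cite{KN}, and it iterates a displacement inequality along a tree, as is done in \cite{OpenAI}. Circuits are encoded in two-dimensional warps in \cite{KU}, to prove that a discrete matching problem is NP-complete. The new ingredient is a self-similar circuit made of striped textures. It adds codewords at elastic cost $1/R$, while a certain forbidden pattern costs nearly $1/\sqrt R$.

The paper has three further sections. Section 2 defines the elastic distance and states the main theorem. Section 3 constructs the network. Section 4 constructs images which show that its exponent is optimal.

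\section{Elastic Distance}

Signals are real functions on $\TT^d=\RR^d/\ZZ^d$, identified with periodic functions on $\RR^d$. Let $H_R$ be the space of real trigonometric polynomials with frequencies $\abs{\omega}\le R$, and let
\[
X_R=\{f\in H_R:\ \norm{f}_\infty\le1\}
\]
be the set of bounded images of bandwidth $R$. Throughout, $R$ is large. In Sections 2 and 3, $C$ denotes constants that depend only on $d$. By Bernstein's inequality, $\norm{\nabla f}_\infty\le2\pi R$ and $\norm{D^2f}_\infty\le CR^2$ for $f\in X_R$.

For a field $\tau:\TT^d\to\RR^d$ write $L_\tau h(x)=h(x-\tau(x))$ and $\norm{\tau}_{H^1}^2=\norm{\tau}_2^2+\norm{D\tau}_2^2$. The \emph{elastic distance} is
\begin{equation}\label{eq:E}
E(f,h)=\inf_{\tau\in H^1}\big\{\norm{f-L_\tau h}_2+\norm{\tau}_{H^1}\big\}.
\end{equation}
For $h\in X_R$ we have
\begin{equation}\label{eq:bern}
\norm{L_\tau h-L_{\tau'}h}_2\le2\pi R\norm{\tau-\tau'}_2 .
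\end{equation}
Hence smooth fields suffice in (\ref{eq:E}), and
\begin{equation}\label{eq:trivial}
E(f,h)\le\norm{f-h}_2\le2\pi R\,E(f,h),\qquad f,h\in X_R .
\end{equation}

A \emph{feature extractor} is any map $\Phi$ from $X_R$ to a space $L^p(\Omega)$, whose norm we denote by $\tn{\cdot}$. Let $\kappa_p(R)$ be the infimum of $B/A$ over all measure spaces $\Omega$, all $\Phi$ and all $A,B>0$ such that
\begin{equation}\label{eq:bilip}
A\,E(f,h)\le\tn{\Phi(f)-\Phi(h)}\le B\,E(f,h),\qquad f,h\in X_R .
\end{equation}
The right inequality is stability to noise and deformation. The left one says that images with close features are related by a small deformation and a small residual. By (\ref{eq:trivial}), $\kappa_2(R)\le2\pi R$. This factor $R$ has the same origin as the one in \cite[Theorem 2.5]{BSZ}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $1\le p<\infty$ and $\varepsilon>0$. For all sufficiently large $R$,
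\[
R^{1/2-\varepsilon}\le\kappa_p(R)\le R^{1/2}(\log R)^{C\log\log R}.
\]
In contrast, $\kappa_\infty(R)\le C$.
\end{theorem}

The upper bound is proved in Section 3 and the lower bound in Section 4. First we prove a lemma which gives the last assertion. It shows that $E$ is equivalent to a metric, and that only a constant is lost if we restrict (\ref{eq:E}) to the invertible deformations used in \cite{WB,BSZ}. The argument follows the maximal function method of \cite{CD}.

\begin{lemma}\label{lem:metric}
For any $f_0,\dots,f_n\in X_R$ there is a Lipschitz field $\tau$ with $\norm{D\tau}_\infty\le(2d)^{-1}$ and
\[
\norm{f_0-L_\tau f_n}_2+\norm{\tau}_{H^1}\le C\sum_{i=1}^nE(f_{i-1},f_i).
\]
Consequently there is a metric $E_*$ on $X_R$ with $E/C\le E_*\le CE$.
\end{lemma}

\begin{proof}
Denote the sum by $e$. If $e=0$, take $\tau=0$. Otherwise choose smooth fields $\tau_i$ for the pairs $(f_{i-1},f_i)$ with total cost at most $2e$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator and put
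\[
g_i=C\,\mathcal M\abs{D\tau_i}+\abs{\tau_i}+\abs{f_{i-1}-L_{\tau_i}f_i}.
\]
Then $\sum_i\norm{g_i}_2\le Ce$, and the standard pointwise estimate (see \cite{Haj}) gives
$\abs{\tau_i(x)-\tau_i(y)}\le\abs{x-y}(g_i(x)+g_i(y))$.

For $x\in\RR^d$ set $x_0=x$, $x_i=x_{i-1}-\tau_i(x_{i-1})$ and $\Gamma_i(x)=\sum_{j\le i}g_j(x_{j-1})$. Let $Y_i=\{\Gamma_i\le\eta\}$, where $\eta=\eta(d)>0$ is small. If $x,y\in Y_i$, then $\abs{x_j-y_j}\le\exp(2\eta)\abs{x-y}$ for $j\le i$, and so
\begin{equation}\label{eq:chain}
\abs{(x-x_i)-(y-y_i)}\le2\abs{x-y}\big(\Gamma_i(x)+\Gamma_i(y)\big)\le4\eta\abs{x-y}.
\end{equation}
Thus $x\mapsto x_i$ is $2$-bi-Lipschitz on $Y_i$, and it commutes with integer translations. Since $\min(\Gamma_n(x),\eta)\le\sum_i\one_{Y_{i-1}}(x)g_i(x_{i-1})$, a change of variables gives $\norm{\min(\Gamma_n,\eta)}_2\le Ce$.

On $Y_n$ define $\tau(x)=x-x_n$. Extend each coordinate to a periodic $4\eta$-Lipschitz function bounded by $\eta$. Then $\norm{D\tau}_\infty\le(2d)^{-1}$. The quantity $\abs{\tau}+\abs{D\tau}+\abs{f_0-L_\tau f_n}$ is at most $C$ almost everywhere. It is at most $C\Gamma_n$ almost everywhere on $Y_n$, by telescoping, (\ref{eq:chain}) and Lebesgue's density theorem. This proves the first claim.

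Taking $n=1$ and inverting $x\mapsto x-\tau(x)$ gives $E(h,f)\le CE(f,h)$. Now let $E_*(f,h)$ be the infimum of $\sum_i\big(E(f_{i-1},f_i)+E(f_i,f_{i-1})\big)$ over all chains from $f$ to $h$.
\end{proof}

The map $f\mapsto(E_*(f,g))_{g\in X_R}$ is an isometry for $E_*$ and the supremum norm. Hence $\kappa_\infty(R)\le C$.

\section{Aggregation Network}

\subsection{Aggregation across shifted filters}

We first describe the nonlinearity. Let $\mathcal K$ be a real separable Hilbert space. Let $(Z(b))_{b\in\mathcal K}$ be a centered Gaussian process with $\EE Z(b)Z(b')=\langle b,b'\rangle$ on a standard probability space $\Omega$, and put $\sigma(b)=\exp(Z(b)-\norm{b}^2)\in L^2(\Omega)$. Then
\begin{equation}\label{eq:sigma}
\sigma(b)>0,\qquad\langle\sigma(b),\sigma(b')\rangle=\exp(-\norm{b-b'}^2/2).
\end{equation}
In particular $\sigma$ is $1$-Lipschitz and takes values in the unit sphere.

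Let $Q=[-\frac12,\frac12]^d$. Fix a smooth $\phi$ supported in $Q$ with $\norm{\phi}_2=1$, and put $C_0=\max(2\pi,\norm{\nabla\phi}_2)$. Fix also an integer $S\ge1$, which sets the precision.

A layer has parameters $0<\rho\le1$ and $\lambda\ge1/\rho$. Its input is a continuous signal $u$ on $\TT^d$ with values in a separable Hilbert space $\mathcal H$ of channels. The convolution stage extracts the patch
\[
Pu(x)=u(x+\rho\,\cdot)\in\mathcal K:=L^2(Q;\mathcal H).
\]
In an orthonormal basis of $L^2(Q)$, the coordinates of $Pu$ are convolutions of $u$ with filters that form a semi-discrete Parseval frame. We apply $\sigma$ at each point and aggregate shifted copies by the $2$-norm:
\begin{equation}\label{eq:layer}
V_tu(x)=t\left(\int_{\RR^d}\abs{\phi(y)\,\sigma\big(t^{-1}Pu(x+ty/\lambda)\big)}^2dy\right)^{1/2}\in L^2(\Omega).
\end{equation}
The square and the square root are taken pointwise on $\Omega$. The output of the layer is
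\[
Uu=S^{-1/2}\,(V_tu)_{t\in\{2^{-1},\dots,2^{-S}\}} .
\]

Let $M=\lceil\log_2\log_2R\rceil$ and
\[
\rho_m=2^{-2^{M-m}},\qquad\lambda_m=\sqrt{R/\rho_m},\qquad0\le m\le M .
\]
Then $\rho_0\le1/R<\rho_1$ and $\rho_{m-1}=\rho_m^2$. Therefore $\lambda_0\ge R$, $\lambda_M=\sqrt{2R}$, and
\begin{equation}\label{eq:scales}
1/\rho_m\le\lambda_m\le R,\qquad\lambda_{m-1}\rho_m=\sqrt R\qquad(1\le m\le M).
\end{equation}
Let $U_m$ be the layer with parameters $(\rho_m,\lambda_m)$. The network is $\Phi=U_M\circ\dots\circ U_1$, and $\tn{\cdot}$ is the $L^2$ norm over $\TT^d$ and the channels.

\begin{theorem}\label{thm:net}
For all $f,h\in X_R$ and $\tau\in H^1$,
\begin{align}
\tn{\Phi(f)-\Phi(h)}&\le C^M\big(\norm{f-L_\tau h}_2+\sqrt R\,\norm{\tau}_{H^1}\big),\label{eq:up}\\
E(f,h)&\le(CS\log R)^{M/2}\big(\tn{\Phi(f)-\Phi(h)}+2^{-S}\big).\label{eq:low}
\end{align}
\end{theorem}

The proof rests on the following lemma. It says that a layer compares two patches up to a shift $s$, which it charges at the rate $\lambda\abs{s}$.

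\begin{lemma}\label{lem:layer}
Let $u,\tilde u$ be bounded by $1$ and $C_0R$-Lipschitz. Let $x,x'\in\TT^d$ and $\Delta=\norm{Uu(x)-U\tilde u(x')}$.
\begin{enumerate}
\item[(1)] $Uu$ is bounded by $1$ and is $C_0\lambda$-Lipschitz.
\item[(2)] $\Delta^2\le\rho^{-d}\int_{2\rho Q}\norm{u(x+z)-\tilde u(x'+z)}^2dz$.
\item[(3)] There is $s\in\RR^d$ such that, with $K=C\sqrt{S\log R}$,
\[
\Big(\rho^{-d}\int_{\frac\rho2Q}\norm{u(x+z)-\tilde u(x'+z-s)}^2dz\Big)^{1/2}+\lambda\abs{s}\le K(\Delta+2^{-S}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The aggregation $F\mapsto(\int\abs{F(y,\cdot)}^2dy)^{1/2}$ from $L^2(\RR^d\times\Omega)$ to $L^2(\Omega)$ preserves norms. It is $1$-Lipschitz by the triangle inequality, as in \cite[Lemma 3.1]{BSZ}. In particular $\norm{V_tu(x)}=t$. Replacing $x$ by $x+z$ in (\ref{eq:layer}) has the same effect as translating $\phi$ by $\lambda z/t$. Hence
\[
\norm{V_tu(x+z)-V_tu(x)}\le t\norm{\phi(\cdot-\lambda z/t)-\phi}_2\le C_0\lambda\abs{z},
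\]
which proves (1). Since $\sigma$ is $1$-Lipschitz,
\[
\norm{V_tu(x)-V_t\tilde u(x')}^2\le\int\phi(y)^2\norm{Pu(x+ty/\lambda)-P\tilde u(x'+ty/\lambda)}^2dy .
\]
For $y\in Q$ we have $ty/\lambda\in\frac\rho2Q$, and (2) follows.

We turn to (3). If $\sqrt S\Delta>1/2$, take $s=0$. Otherwise let $t$ be the smallest of $2^{-1},\dots,2^{-S}$ with $t\ge\sqrt S\Delta$. Then $t\le2\sqrt S\Delta+2^{-S}$, and the unit vectors $V_tu(x)/t$ and $V_t\tilde u(x')/t$ are at distance at most $1$.

Divide $Q$ into $N\le(CR)^d$ cubes $Q_i$ of diameter at most $(10C_0R)^{-1}$, with centers $y_i$. Put $w_i=\int_{Q_i}\phi^2$ and $b_i=t^{-1}Pu(x+ty_i/\lambda)$. The unit vector
\[
\psi=\Big(\sum_iw_i\,\sigma(b_i)^2\Big)^{1/2}
\]
is within $1/10$ of $V_tu(x)/t$, and $0\le\psi\le\sum_i\sqrt{w_i}\,\sigma(b_i)$ pointwise. Define $\tilde b_i$ and $\tilde\psi$ in the same way from $\tilde u$ and $x'$. Since $\|\psi-\tilde\psi\|\le6/5$ and $\sum_i\sqrt{w_i}\le\sqrt N$, (\ref{eq:sigma}) gives
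\[
\tfrac14\le\langle\psi,\tilde\psi\rangle\le N\max_{i,j}\exp(-\|b_i-\tilde b_j\|^2/2).
\]
So for some $i,j$,
\[
\norm{Pu(x+ty_i/\lambda)-P\tilde u(x'+ty_j/\lambda)}\le t\sqrt{2\log(4N)} .
\]
The first patch covers $x+\frac\rho2Q$. Take $s=t(y_i-y_j)/\lambda$, for which $\lambda\abs{s}\le\sqrt d\,t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
Let $u_0=f$ and $u_m=U_mu_{m-1}$, and define $\tilde u_m$ likewise from $h$. By Lemma \ref{lem:layer}(1), these signals are bounded by $1$ and have Lipschitz constant at most $C_0\min(\lambda_m,R)$.

\emph{The upper bound.} Put $\delta_m=\norm{u_m-L_\tau\tilde u_m}_2$. For $z\in2\rho_mQ$, the function $x\mapsto u_{m-1}(x+z)-\tilde u_{m-1}(x+z-\tau(x))$ has $L^2$ norm at most
\[
\delta_{m-1}+C_0\lambda_{m-1}\norm{\tau(\cdot+z)-\tau}_2\le\delta_{m-1}+C\lambda_{m-1}\rho_m\norm{D\tau}_2 .
\]
Apply Lemma \ref{lem:layer}(2) with $x'=x-\tau(x)$ and integrate in $x$. By (\ref{eq:scales}),
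\[
\delta_m\le2^{d/2}\big(\delta_{m-1}+C\sqrt R\norm{D\tau}_2\big).
\]
Finally $\norm{u_M-\tilde u_M}_2\le\delta_M+C_0\sqrt{2R}\norm{\tau}_2$. This proves (\ref{eq:up}).

\emph{The lower bound.} We go backward through the layers and construct piecewise constant fields $\tau_M=0,\tau_{M-1},\dots,\tau_0$. Write $e_m=\norm{u_m-L_{\tau_m}\tilde u_m}_2$, so that $e_M=\tn{\Phi(f)-\Phi(h)}$.

Suppose $\tau_m$ is constant on each dyadic cube $I$ of side $\rho_m/4$. Choose $x_I\in I$ at which $\norm{u_m-L_{\tau_m}\tilde u_m}^2$ does not exceed its mean over $I$. Lemma \ref{lem:layer}(3), applied to $u_{m-1},\tilde u_{m-1}$ at $x=x_I$ and $x'=x_I-\tau_m(x_I)$, gives a shift $s_I$. Let $s_m=\sum_Is_I\one_I$ and $\tau_{m-1}=\tau_m+s_m$. Since $I\subset x_I+\frac{\rho_m}2Q$, squaring and summing over $I$ gives
\[
e_{m-1}+\lambda_m\norm{s_m}_2\le CK(e_m+2^{-S}).
\]
The dyadic grids are nested, so the construction continues, and
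\begin{equation}\label{eq:back}
e_0+\sum_{m=1}^M\lambda_m\norm{s_m}_2\le(CK)^M(e_M+2^{-S}).
\end{equation}

It remains to remove the jumps of $\tau_0=\sum_ms_m$. If $s_m(x+z)\ne s_m(x)$, then both points lie within $\abs{z}$ of the boundaries of their cubes. Hence
\[
\norm{s_m(\cdot+z)-s_m}_2^2\le C\,\frac{\abs{z}}{\rho_m}\norm{s_m}_2^2 .
\]
Let $\eta$ be a standard mollifier at scale $1/R$. Using $\int\eta=1$ and $\int\nabla\eta=0$, we get
\[
R\norm{s_m*\eta-s_m}_2+\norm{s_m*\eta}_{H^1}\le CR(R\rho_m)^{-1/2}\norm{s_m}_2=C\lambda_m\norm{s_m}_2 .
\]
Take $\tau=\tau_0*\eta$ in (\ref{eq:E}). By (\ref{eq:bern}), $E(f,h)\le e_0+C\sum_m\lambda_m\norm{s_m}_2$, and (\ref{eq:back}) gives (\ref{eq:low}).
\end{proof}

\begin{remark}
As in \cite{BM}, the layers have infinitely many channels, and $\sigma$ acts on the vector of all filter responses at a point. We make no claim about width or running time.
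\end{remark}

\subsection{Very small distances}

With $S$ proportional to $\log R$, the error in (\ref{eq:low}) is below any prescribed power of $1/R$. To remove it altogether we append one more feature, which is not a convolutional network.

\begin{lemma}\label{lem:small}
Let $t=R^{-d/2-4}$. There is a map $\Psi$ from $X_R$ to a separable Hilbert space such that $\norm{\Psi(f)-\Psi(h)}\le CE(f,h)$ always, and $\norm{\Psi(f)-\Psi(h)}\ge E(f,h)/C$ whenever $E(f,h)\le t$.
\end{lemma}

\begin{proof}
Give $(H_R)^d$ the $H^1$ norm and $H_{2R}$ the $L^2$ norm. Define $B_h:(H_R)^d\to H_{2R}$ by $B_h\tau=\tau\cdot\nabla h$, and let $\Sigma_h=I+B_hB_h^*$. The linearized distance $N(f,h)$ is given by
\[
N(f,h)^2=\min_{\tau\in(H_R)^d}\big\{\norm{f-h+B_h\tau}_2^2+\norm{\tau}_{H^1}^2\big\}=\langle\Sigma_h^{-1}(f-h),f-h\rangle .
\]

We claim that $E/C\le N\le CE$ when $\norm{f-h}_2\le R^{-d/2-2}$. In both problems only fields with $\norm{\tau}_{H^1}\le\norm{f-h}_2$ matter. By (\ref{eq:bern}), projecting $\tau$ onto $(H_R)^d$ changes $L_\tau h$ by at most $\norm{D\tau}_2$. For the projected field, Taylor's formula gives
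\[
\norm{L_\tau h-h+B_h\tau}_2\le CR^2\norm{\tau}_\infty\norm{\tau}_2\le CR^{d/2+2}\norm{\tau}_2^2\le C\norm{\tau}_2 .
\]
The claim follows. By (\ref{eq:trivial}) it applies whenever $E\le t$. Thus $\min(t,N)\le CE$ always, and $\min(t,N)\ge E/C$ if $E\le t$.

Let $\psi_{\mu,\Sigma}$ be the square root of the Gaussian density on $H_{2R}$ with mean $\mu$ and covariance $\Sigma$. Then
\[
\langle\psi_{\mu,\Sigma},\psi_{\mu',\Sigma}\rangle=\exp\big(-\tfrac18\langle\Sigma^{-1}(\mu-\mu'),\mu-\mu'\rangle\big).
\]
Along a path of covariances, $\|\dot\psi\|^2=\frac18\operatorname{tr}\big((\Sigma^{-1}\dot\Sigma)^2\big)$. So $\psi_{\mu,\Sigma}$ is $1$-Lipschitz in $\Sigma\ge I$ for the Hilbert--Schmidt norm. We have $\norm{B_h}\le2\pi R$, and the trigonometric basis shows that $\norm{B_f-B_h}_{HS}\le CR^{d/2+1}\norm{f-h}_2$. Therefore $\norm{\Sigma_f-\Sigma_h}_{HS}\le CR^{d/2+3}E(f,h)$.

Set $\Psi(f)=t\,\psi_{f/t,\Sigma_f}$. Up to an error $CE(f,h)/R$, the distance $\norm{\Psi(f)-\Psi(h)}$ equals $t\norm{\psi_{f/t,\Sigma_h}-\psi_{h/t,\Sigma_h}}$, which is comparable to $\min(t,N(f,h))$.
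\end{proof}

Now take $S=\lceil(d+5)\log_2R\rceil$ and let $\Lambda=(CS\log R)^{M/2}$ be the factor in (\ref{eq:low}). Then $\Lambda\le(\log R)^{C\log\log R}$ and $\Lambda2^{-S}\le t/2$. Hence $E(f,h)\le2\Lambda\tn{\Phi(f)-\Phi(h)}$ whenever $E(f,h)\ge t$. The map $(\Phi,\Psi)$ thus satisfies (\ref{eq:bilip}) with $A=1/(C\Lambda)$ and $B=C^M\sqrt R$. A multiple of $b\mapsto Z(b)$ embeds a separable Hilbert space isometrically in $L^p$. This proves the upper bound in Theorem \ref{thm:main}.

\section{Examples that limit every feature extractor}

The lower bound in Theorem \ref{thm:main} follows from the first part of the next theorem, applied with a smaller $\varepsilon$. The second part treats stability of the kind proved in \cite{Mallat} (with $\alpha=2$) and \cite{BM} (with $\alpha=1$).

\begin{theorem}\label{thm:obs}
Let $d\ge2$, $1\le p<\infty$ and $0<\varepsilon<1/2$, and let $\alpha\ge1$ be an integer. There is a constant $C$ such that the following holds for all large $R$ and all $\Phi:X_R\to L^p(\Omega)$.
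\begin{enumerate}
\item[(1)] If $\tn{\Phi(f)-\Phi(h)}\le E(f,h)$ on $X_R$, then for some $f\ne h$,
\[
\tn{\Phi(f)-\Phi(h)}\le CR^{-1/2+\varepsilon}E(f,h).
\]
\item[(2)] If $\tn{\Phi(f)-\Phi(h)}\le\norm{f-L_\tau h}_2+\norm{\tau}_{C^\alpha}$ on $X_R$ for all smooth $\tau$ with $\norm{D\tau}_\infty\le(2d)^{-1}$, then for some $f\ne h$,
\[
\tn{\Phi(f)-\Phi(h)}\le CR^{-1/(2\alpha+2)+\varepsilon}E(f,h).
\]
\end{enumerate}
\end{theorem}

The idea is that a region of parallel stripes can be shifted across the stripes by a whole number of periods at almost no cost, while it is expensive to let that number vary within the region. Such a region is therefore a wire that carries an integer. In two dimensions, wires with different stripe directions can cross and can add their values.

We fix a large perfect square $k$ and put $r=1/(8\sqrt k)$. In this section the positive constants $c,C$ may depend on $d,p,\alpha$ and $k$. They do not depend on $R$ or on the number $L$ of generations introduced below.

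\subsection{A linear code}

Let $q=\lfloor k/10\rfloor$. A matrix $G\in\{0,1\}^{k\times q}$ defines the code $\mathcal C=\{G\xi\bmod2:\xi\in\ZZ^q\}\subset\FF_2^k$. Let $s$ be a random element of $\FF_2^k$ which, with equal probabilities, is a uniform coordinate vector or a uniform word of $\mathcal C$. Let $\one$ be the vector of ones.

\begin{lemma}[See also \cite{KN,Mat}]\label{lem:code}
For large $k$ we can choose $G$ so that:
\begin{enumerate}
\item[(1)] every word of $\mathcal C$ has at least $k/4$ zeros;
\item[(2)] for every $F:\FF_2^k\to L^p(\Omega)$, with $y$ uniform in $\FF_2^k$,
\[
\EE_y\tn{F(y+\one)-F(y)}^p\le(400p)^p\,\EE_{y,s}\tn{F(y+s)-F(y)}^p .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $G$ uniformly at random. By Hoeffding's inequality, (1) fails with probability at most $2^qe^{-k/8}$. There are at most $2^{0.09k}$ vectors of weight less than $k/100$, and each nonzero one is orthogonal to $\mathcal C$ with probability $2^{-q}$. So we can choose $G$ such that (1) holds and all nonzero vectors orthogonal to $\mathcal C$ have weight at least $k/100$.

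Then every nonzero $w\in\FF_2^k$ has $w\cdot s=1$ with probability at least $1/200$. Write $\Delta g=g(y+s)-g(y)$ for a real function $g$. Parseval's identity gives $\operatorname{Var}g\le50\,\EE\abs{\Delta g}^2$. Applying this to the indicators of level sets and integrating, we get $\EE\abs{g}\le100\,\EE\abs{\Delta g}$ when $g$ has median zero. Following \cite{Mat}, apply the last inequality to $\abs{g}^p\operatorname{sgn}g$ and use H\"older's inequality:
\[
\norm{g}_p^p\le200p\,\norm{\Delta g}_p\norm{g}_p^{p-1}.
\]
Thus $\norm{g(\cdot+\one)-g}_p\le400p\norm{\Delta g}_p$ for every real $g$. Take $p$-th powers and integrate over $\Omega$ to obtain (2).
\end{proof}

\subsection{A planar circuit}

The \emph{base} of a square is its bottom tenth. Let $D=[0,1]^2$. Inside $[\frac12,\frac34]^2$ place closed squares $D_1,\dots,D_k$ of side $r$, in a $\sqrt k\times\sqrt k$ array with gaps of width $r$. We call them the \emph{children} of $D$. A \emph{wire} is a closed rectangle or L-shaped region $W$ together with a \emph{direction} $\nu_W\in\{e_1,e_2,e_1+e_2\}$. The wires of $D$ are the following.

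\begin{itemize}
\item The base of $D$, with direction $e_2$.
\item The \emph{rails} $P_i=[\frac18,\frac78]\times I_i$, $0\le i\le q$, with direction $e_1$. Here $I_0,\dots,I_q$ are disjoint closed intervals in $[\frac15,\frac25]$, in increasing order.
\item The pieces of $k$ L-shaped \emph{tracks}. The track $T_l$ is a thin vertical strip that starts at the bottom edge of $D$, crosses all the rails, and rises through the gap to the left of the column of $D_l$. It then turns right to cover exactly the base of $D_l$. Within a gap, strips nearer to the column serve lower children. Hence the tracks are disjoint, and $T_l$ meets the children only in the base of $D_l$.

The rails cut $T_l$ into wires $T_{l,0},\dots,T_{l,q+1}$, which overlap at the crossings: $T_{l,i}\cap T_{l,i+1}=T_l\cap P_i$. The direction of $T_{l,i}$ is $e_2+G_{l,i}e_1$, where $G_{l,0}=G_{l,q+1}=0$.
\end{itemize}

Wires meet only at \emph{junctions}, which are the intersections of a track with a rail or with the base of $D$. An assignment of integers $n_W$ to the wires is \emph{consistent} if at each junction some vector $\theta$ satisfies $\nu_W\cdot\theta=n_W$ for all wires that meet there. Denote the values on the base, on $P_i$ and on $T_{l,i}$ by $n_*$, $n_i$ and $n_{l,i}$. Consistency means
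\begin{equation}\label{eq:junction}
n_{l,0}=n_*,\qquad n_{l,i+1}-n_{l,i}=(G_{l,i+1}-G_{l,i})\,n_i\quad(0\le i\le q).
\end{equation}
Summation by parts gives
\begin{equation}\label{eq:output}
n_{l,q+1}=n_*+(G\xi)_l,\qquad\xi_i=n_{i-1}-n_i .
\end{equation}

For each $\xi\in\{0,1\}^q$ fix a consistent assignment with this $\xi$ and with $n_*=0$. There is a smooth field $\Theta_\xi:\RR^2\to\RR^2$ such that
\begin{equation}\label{eq:field}
\begin{aligned}
\Theta_\xi&=0&&\text{near the base of $D$ and near }\overline{\RR^2\setminus D},\\
\nu_W\cdot\Theta_\xi&=n_W&&\text{near each wire }W,\\
\Theta_\xi&=(G\xi)_l\,e_2&&\text{near each child }D_l .
\end{aligned}
\end{equation}
Indeed, near any given point a constant vector meets all the requirements that concern that point. The requirements are affine, so a partition of unity glues these local solutions. Fix $0<\beta<r^2/2$ so small that (\ref{eq:field}) holds on the $(\beta/r)$-neighborhoods of the indicated sets, for all $\xi$. The \emph{envelope} of a wire is $\chi_W=\max(0,1-\operatorname{dist}(\cdot,W)/\beta)$.

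\subsection{The images}

Let $a=1/(2\lfloor R/6\rfloor)$, and let $L\ge1$ satisfy
\begin{equation}\label{eq:L}
r^L\ge\sqrt a .
\end{equation}
We iterate the circuit. The \emph{root}, of generation $0$, is the square $[\frac14,\frac34]^2\subset\TT^2$. Each square $v$ of generation $j<L$ carries a scaled copy of the wires, the envelopes and the fields. We call these fields $\Theta_{v,\xi}$; their values are not rescaled. The children $v1,\dots,vk$ of $v$ have generation $j+1$. Squares of generation $L$ are \emph{leaves}. For every square $v$, including the leaves, let $\chi_v$ be the scaled envelope of its base.

The choice of $\beta$ has the following consequences. Two envelopes overlap only if they belong to the same square, or to a square and its parent. The field $\Theta_{v,\xi}$ equals $(G\xi)_le_2$ on the envelopes of $vl$ and of its descendants. It vanishes on all envelopes that belong neither to $v$ nor to a descendant of $v$, and also on the envelope $\chi_{\rm root}$.

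Let $z$ be a vector over $\FF_2$ indexed by the leaves. For $\nu\in\{e_1,e_2,e_1+e_2\}$, let $A_\nu^z$ be the sum of $r^j\chi_W$ over all wires $W$ with direction $\nu$, where $j$ is the generation of $W$. These three functions do not depend on $z$. For the fourth frequency $\nu=e_2/2$, let
\[
A^z_{e_2/2}=\sqrt a\,\Big(\chi_{\rm root}+\sum_{v\text{ leaf}}(-1)^{z_v}\chi_v\Big).
\]
By the bounded overlap and (\ref{eq:L}), all four functions are bounded by $C$ and are $C$-Lipschitz. For a small constant $\gamma>0$ put
\[
F_z(x)=\gamma\sum_\nu A_\nu^z(x)\cos(2\pi\nu\cdot x/a).
\]
By Jackson's theorem, each $A^z_\nu$ is uniformly within $Ca$ of a trigonometric polynomial of bandwidth $1/a$. Substituting these polynomials gives $f_z\in X_R$ with
\begin{equation}\label{eq:jackson}
\norm{f_z-F_z}_\infty\le Ca .
\end{equation}
When $d>2$, images and fields are extended as constants in $x_3,\dots,x_d$, and the additional components of the fields are zero.

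Write $\one_v$ for the indicator of the set of leaves contained in $v$.

\begin{lemma}\label{lem:cheap}
(1) If $v$ is a leaf, then $\norm{f_{z+\one_v}-f_z}_2\le C\sqrt a\,r^L$.\\
(2) If $v$ is not a leaf, $y\in\mathcal C$ and $z'=z+\sum_ly_l\one_{vl}$, then there is a smooth field $\tau$ with
\[
\norm{f_{z'}-L_\tau f_z}_2+\norm{\tau}_{H^1}\le Ca,\qquad\norm{D^i\tau}_\infty\le Ca\,r^{-iL}\quad(0\le i\le\alpha).
\]
\end{lemma}

\begin{proof}
Part (1) follows from the definition, (\ref{eq:L}) and (\ref{eq:jackson}). For (2), write $y=G\xi\bmod2$ with $\xi\in\{0,1\}^q$ and take $\tau=a\Theta_{v,\xi}$. The bounds on $\tau$ follow by scaling, since the Dirichlet integral is scale invariant in the plane. As the $A^z_\nu$ are $C$-Lipschitz,
\[
L_\tau F_z(x)=\gamma\sum_\nu A_\nu^z(x)\cos\big(2\pi\nu\cdot x/a-2\pi\nu\cdot\Theta_{v,\xi}(x)\big)+O(a).
\]
On the envelope of any wire $W$, the number $\nu_W\cdot\Theta_{v,\xi}$ is an integer, so the terms from the wires are unchanged. For $\nu=e_2/2$, the term of a leaf contained in $vl$ is multiplied by $(-1)^{y_l}$, and the other terms are unchanged. Hence $L_\tau F_z=F_{z'}+O(a)$.
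\end{proof}

Changing the signs of all leaves at once is much more expensive.

\begin{lemma}\label{lem:far}
For every $z$ and $z'=z+\one_{\rm root}$, we have $E(f_z,f_{z'})\ge c\,16^{-L}\sqrt a-Ca$.
\end{lemma}

\begin{proof}
We show that every smooth $\tau$ satisfies
\begin{equation}\label{eq:goal}
\norm{F_z-L_\tau F_{z'}}_2^2+\norm{\tau}_{H^1}^2+a^2\ge c\,256^{-L}a .
\end{equation}
This suffices by (\ref{eq:jackson}). We may assume $d=2$. For $d>2$, apply the planar inequality to the first two components of $\tau$ on each slice and integrate.

\emph{Step 1: removing the stripes.} Put $\theta=\tau/a$ and
\[
J=\int_{\TT^2}\Big(a^2\abs{D\theta}^2+\sum_\nu\big|A_\nu^z-A_\nu^{z'}e^{-2\pi i\nu\cdot\theta}\big|^2\Big).
\]
Tile $\TT^2$ by cells of side $2a$. On each cell, replace the amplitudes in $F_z-L_\tau F_{z'}$ by their values at the center, and replace $\tau$ inside the cosines by its mean $\bar\tau$ over the cell. The pointwise error is at most $C(a+\abs{\tau}+\abs{\tau-\bar\tau}/a)$. By the Poincar\'e inequality on the cells, its $L^2$ norm is at most $C(a+\norm{\tau}_{H^1})$.

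The eight frequencies $\pm\nu/a$ are distinct elements of $(2a)^{-1}\ZZ^2$. So the mean square of the resulting function on a cell is $\frac{\gamma^2}2\sum_\nu|A_\nu^z-A_\nu^{z'}e^{-2\pi i\nu\cdot\bar\tau/a}|^2$, with the amplitudes taken at the center. Undoing the replacements in this expression causes an error of the same size. Hence $J$ is at most $C$ times the left side of (\ref{eq:goal}). It remains to prove $J\ge c\,256^{-L}a$.

\emph{Step 2: wires carry integers.} Let $J(v)$ be the part of the integral over the square $v$. Let $\eta$ be one quarter of the least area, in $D$, of a junction or of the base of a child. Call a square $v$ of generation $j<L$ \emph{locked} if for each of its wires $W$ there is an integer $n_W$ such that
\begin{equation}\label{eq:locked}
\abs{\nu_W\cdot\theta-n_W}\le1/10\quad\text{on $W$, outside a set of area at most }\eta\abs{v}.
\end{equation}
We claim that, for a constant $0<c_0\le1/60$,
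\begin{equation}\label{eq:broken}
J(v)\ge c_0\,a\,r^{2j}\quad\text{if $v$ is not locked.}
\end{equation}
Suppose $J(v)<c_0ar^{2j}$. Let $W$ be a wire of $v$ and $g=\nu_W\cdot\theta$. Put $\varphi(t)=\operatorname{dist}(t,\ZZ)$ and $H(t)=\int_0^t\varphi$. We use the device of Modica and Mortola \cite{MM}, followed by the $L^1$ Poincar\'e inequality on $W$:
\[
J(v)\ge c\int_W\big(a^2\abs{\nabla g}^2+r^{2j}\varphi(g)^2\big)\ge c\,a\,r^j\int_W\abs{\nabla H(g)}\ge c\,a\int_W\abs{H(g)-\mu},
\]
where $\mu$ is the mean of $H(g)$ on $W$. Since $\abs{W}\ge cr^{2j}$ and $a\le r^{2j}$, the means over $W$ of $\abs{H(g)-\mu}$ and of $\varphi(g)^2$ are both at most $Cc_0$. The inverse of $H$ is uniformly continuous on $\RR$. So for small $c_0$, Chebyshev's inequality gives $\abs{g-H^{-1}(\mu)}\le1/10$ and $\varphi(g)\le1/10$ outside a set of area $\eta\abs{v}$. At all such points the integer nearest to $g$ is the same. Thus $v$ is locked, which proves (\ref{eq:broken}).

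In a locked square, each junction contains a point at which (\ref{eq:locked}) holds for all wires meeting there. The two sides of each relation in (\ref{eq:junction}) are then integers that differ by at most $3/10$, so they are equal. Therefore (\ref{eq:output}) holds. In the same way, if $v$ and its child $vl$ are both locked, then the base value of $vl$ is the value $n_{l,q+1}$ of $v$.

\emph{Step 3: induction.} We claim that a square $v$ of generation $j<L$ satisfies
\begin{equation}\label{eq:ind}
J(v)\ge c_0\,a\,r^{2j}\,256^{j-L},
\end{equation}
unless it is locked and its base value $n_*$ is odd. We use downward induction on $j$. By (\ref{eq:broken}) we may assume that $v$ is locked and $n_*$ is even. By (\ref{eq:output}) and Lemma \ref{lem:code}(1), $n_{l,q+1}$ is even for at least $k/4$ indices $l$. Fix such an $l$.

If $vl$ is not a leaf, then it cannot be locked with an odd base value, so (\ref{eq:ind}) holds for $vl$. If $vl$ is a leaf, then $\theta_2$ is within $1/10$ of an even integer on at least three quarters of its base, a set of area at least $r^{2L}/60$. There the integrand of $J$ is at least $a|1+e^{-\pi i\theta_2}|^2\ge a$. Again (\ref{eq:ind}) holds for $vl$. Summing over these disjoint children and using $kr^2/4=1/256$, we obtain (\ref{eq:ind}) for $v$.

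Finally, suppose the root is locked with an odd base value. Then the term $\chi_{\rm root}$ contributes $a|1-e^{-\pi i\theta_2}|^2\ge a$ on a set of area at least $1/60$. In every case $J\ge c_0\,256^{-L}a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Choose $k$ so large that Lemma \ref{lem:code} applies and $6400p\le r^{-2\varepsilon}$. By (\ref{eq:L}),
\begin{equation}\label{eq:loss}
(16\cdot400p)^L\le a^{-\varepsilon}.
\end{equation}
In particular, since $\varepsilon<1/2$, the term $Ca$ in Lemma \ref{lem:far} can be absorbed when $R$ is large.

Let $\delta$ be the largest distance between the features of a pair of images in Lemma \ref{lem:cheap}(1) or (2). For a vector $w$ indexed by the leaves, and $z$ uniform, put
\[
V(w)=\big(\EE_z\tn{\Phi(f_{z+w})-\Phi(f_z)}^p\big)^{1/p}.
\]
If $v$ is a leaf, then $V(\one_v)\le\delta$. Otherwise apply Lemma \ref{lem:code}(2) to $F(y)=\Phi(f_{z+\sum_ly_l\one_{vl}})$ and average over $z$. This gives
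\[
V(\one_v)\le400p\,\max\big(\delta,\ \max_lV(\one_{vl})\big).
\]
Hence $V(\one_{\rm root})\le(400p)^L\delta$. By Lemma \ref{lem:far} and (\ref{eq:loss}), there is $z$ for which $f=f_z$ and $h=f_{z+\one_{\rm root}}$ are distinct and satisfy
\begin{equation}\label{eq:final}
\tn{\Phi(f)-\Phi(h)}\le C\,\delta\,a^{-1/2-\varepsilon}E(f,h).
\end{equation}

For (1), let $L$ be the largest integer with $r^L\ge\sqrt a$. Lemma \ref{lem:cheap} gives $\delta\le Ca$.

For (2), let $L$ be the largest integer with $r^L\ge a^{1/(2\alpha+2)}$. The fields of Lemma \ref{lem:cheap} have $\norm{D\tau}_\infty\le C\sqrt a\le(2d)^{-1}$, so
\[
\delta\le C\big(\sqrt a\,r^L+a\,r^{-\alpha L}\big)\le C\,a^{1/2+1/(2\alpha+2)} .
\]
Since $a$ is comparable to $1/R$, both parts follow from (\ref{eq:final}).
\end{proof}

\begin{remark}
The pairs constructed here have elastic distance between $cR^{-1/2-\varepsilon}$ and $CR^{-1/2}$. They limit the lower Lipschitz bound, and say nothing about images at distance of order one. The network of Section 3 also works for $d=1$, but the circuit needs crossings, and we do not know the optimal exponent in that case. We also do not claim that the exponent in Theorem \ref{thm:obs}(2) is sharp.
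\end{remark}

\begin{thebibliography}{99}

\bibitem{AGP} Y.~Amit, U.~Grenander, and M.~Piccioni, \emph{Structural image restoration through deformable templates}, J. Amer. Statist. Assoc. \textbf{86} (1991), 376--387.

\bibitem{BSZ} R.~Balan, M.~Singh, and D.~Zou, \emph{Lipschitz properties for deep convolutional networks}, arXiv:1701.05217.

\bibitem{BM} A.~Bietti and J.~Mairal, \emph{Group invariance, stability to deformations, and complexity of deep convolutional representations}, J. Mach. Learn. Res. \textbf{20} (2019).

\bibitem{BDMQV} B.~Blum-Smith, H.~Derksen, D.~G. Mixon, Y.~Qaddura, and B.~Vose, \emph{Estimating the Euclidean distortion of an orbit space}, arXiv:2506.04425.

\bibitem{CIM} J.~Cahill, J.~W. Iverson, and D.~G. Mixon, \emph{Towards a bilipschitz invariant theory}, arXiv:2305.17241.

\bibitem{CD} G.~Crippa and C.~De~Lellis, \emph{Estimates and regularity results for the DiPerna--Lions flow}, J. Reine Angew. Math. \textbf{616} (2008), 15--46.

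\bibitem{GT} M.~Getter and S.~I. Trapasso, \emph{The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds}, arXiv:2607.21578.

\bibitem{Haj} P.~Haj{\l}asz, \emph{Sobolev spaces on an arbitrary metric space}, Potential Anal. \textbf{5} (1996), 403--415.

\bibitem{HR} I.~Haviv and O.~Regev, \emph{The Euclidean distortion of flat tori}, J. Topol. Anal. \textbf{5} (2013), 205--223.

\bibitem{HS} B.~K.~P. Horn and B.~G. Schunck, \emph{Determining optical flow}, Artificial Intelligence \textbf{17} (1981), 185--203.

\bibitem{KU} D.~Keysers and W.~Unger, \emph{Elastic image matching is NP-complete}, Pattern Recognition Lett. \textbf{24} (2003), 445--453.

\bibitem{KN} S.~Khot and A.~Naor, \emph{Nonembeddability theorems via Fourier analysis}, Math. Ann. \textbf{334} (2006), 821--852.

\bibitem{Mallat} S.~Mallat, \emph{Group invariant scattering}, Comm. Pure Appl. Math. \textbf{65} (2012), 1331--1398.

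\bibitem{Mat} J.~Matou\v{s}ek, \emph{On embedding expanders into $\ell_p$ spaces}, Israel J. Math. \textbf{102} (1997), 189--197.

\bibitem{MM} L.~Modica and S.~Mortola, \emph{Un esempio di $\Gamma^-$-convergenza}, Boll. Un. Mat. Ital. B (5) \textbf{14} (1977), 285--299.

\bibitem{NT} F.~Nicola and S.~I. Trapasso, \emph{Stability of the scattering transform for deformations with minimal regularity}, arXiv:2205.11142.

\bibitem{OpenAI} OpenAI, \emph{Edit distance in $\ell_1$: matching bounds up to constants in the exponent}, preprint (2026), \texttt{github.com/openai/math}.

\bibitem{OR} R.~Ostrovsky and Y.~Rabani, \emph{Low distortion embeddings for edit distance}, J. ACM \textbf{54} (2007), no.~5.

\bibitem{WB} T.~Wiatowski and H.~B\"olcskei, \emph{A mathematical theory of deep convolutional neural networks for feature extraction}, IEEE Trans. Inform. Theory \textbf{64} (2018), 1845--1866.

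\bibitem{ZBS} D.~Zou, R.~Balan, and M.~Singh, \emph{On Lipschitz bounds of general convolutional neural networks}, arXiv:1808.01415.

\end{thebibliography}

\end{document}
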